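# Sharp Finite-Sample Bounds for Approximate Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the sample complexity of Approximate Hypothesis Testing (AHT) from both sides, with the exact leading constant and with explicit remainders. The bounds hold on every sample space and involve the distributions only through one multivariate Chernoff divergence. Examples show that each remainder is essentially optimal.**

**This removes the multiplicative gap, equal to the number of clusters, in a theorem of Le Gouic, Graczyk, and Moser, and it corrects their upper bound. The main tool is a reverse Chernoff inequality, which we derive from the chromatic number of Schrijver graphs.**

***Index terms*—hypothesis testing, hypothesis exclusion, sample complexity, Chernoff divergence, Kneser graphs.**

## I. Introduction

An unknown member $P$ of a finite class $\mathcal H$ generates $n$ IID samples. We must name a distribution within distance $\varepsilon$ of $P$, and may fail with probability at most $\delta$. This is the AHT problem of Le Gouic, Graczyk, and Moser [1]. Write $n^\star$ for the least sufficient $n$, and let $L=\ln(1/\delta)$. Theorem 1 of [1] states that

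$$\frac{L-\ln|\mathfrak C|-1}{|\mathfrak C|\,\beta}\le n^\star\le\frac{L+\ln|\mathcal H|}{\beta},\qquad \beta:=\min_{\mathcal D\in\mathfrak D}D_{\rm B}(\mathcal D).\tag{1}$$

The *clusters* $\mathfrak C$ are the maximal sets of hypotheses that one estimate can serve. The *delta sets* $\mathfrak D$ are the minimal sets that no estimate can serve, and $D_{\rm B}$ is the multivariate Bhattacharyya distance. The two sides of (1) differ by the factor $|\mathfrak C|$, which can be exponential in $|\mathcal H|$.

We work instead with the multivariate Chernoff divergence [3], in its form as a relative-entropy radius [5],

$$D_{\rm C}(\mathcal P):=\inf_Q\max_{P\in\mathcal P}D(Q\|P),\tag{2}$$

and with the parameters

$$C:=\min_{\mathcal D\in\mathfrak D}D_{\rm C}(\mathcal D),\qquad k:=\max_{\mathcal D\in\mathfrak D}|\mathcal D|,\qquad \Delta:=\max_{P\in\mathcal H}|\{\mathcal D\in\mathfrak D:P\in\mathcal D\}|.$$

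The argument has two steps.

**Step 1** (Section III). We bound the AHT error probability on both sides by the error probabilities of rejecting one member of a delta set.

**Step 2** (Section IV). We show that going from $n$ to $2n+k-1$ samples squares the rejection error, up to a polynomial factor. By iteration, a test that is too good at one sample size would beat the asymptotic error exponent.

The outcome is the following.

**Theorem 1.** Let $\mathcal H$ be finite, $C<\infty$, and $\delta\in(0,1)$. Then

$$n^\star\ge\frac{L-(k-1)\ln(1+L/k)-5k}{C}-(k-1),\tag{3.a}$$

$$n^\star\le\left\lceil\frac{L+\ln\Delta}{C}\right\rceil.\tag{3.b}$$

If $\Lambda:=L-\ln k\ge4$, then also

$$n^\star\ge\frac{\Lambda^2}{16(\Lambda+8k)\,C}-\frac\Lambda4.\tag{3.c}$$

In particular, $n^\star=(1+o(1))L/C+O(k)$ whenever $L/(k+\ln\Delta)\to\infty$. The class, the sample space, and the distance may all vary with $\delta$. The next theorem shows how little room is left in (3).

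**Theorem 2.** For every $k\ge2$ there are AHT instances, with finite sample space and a metric as distance, that have the following properties.

1. For any given $L\ge2k$: $C\le1$ and $n^\star C\le L-(k-1)\ln(1+L/k)+7k$.
2. For any given $L\ge2k$ and $|\mathcal H|=M\ge2k$: $C=\beta\le1$, $\Delta=\binom{M-1}{k-1}$, and $n^\star C\ge L+\ln\Delta-2k$.
3. Along a family with $\delta\to0$, the difference between the two sides of (3.a) tends to zero.
4. For any given $\delta$, and with $C$ arbitrarily small: $n^\star C\le3\ln^2(2/\delta)/k$.

By parts 1 and 2, the numerators in (3.a) and (3.b) are optimal up to an additive $O(k)$. By part 3, the final term $k-1$ in (3.a) cannot be lowered. By part 4, the first term of (3.c) has the right order when $\ln k\le\Lambda\le k$, a range in which (3.a) says nothing. When $L$ is small compared with $k+\ln\Delta$, our bounds do not meet, and these examples show that $n^\star C$ then really does vary with the instance.

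Part 2 also shows that the upper bound in (1) is false as stated: take $k=3$ and $M$ large. Remark 2 gives a failure by a factor of order $M/\ln M$.

For a *fixed* instance, the asymptotic relation $n^\star\sim L/C$ is known. Torgersen [2] found the error exponent for confidence sets of a given size. Mishra, Nussbaum, and Wilde [3] found it for hypothesis exclusion, and Park and Lee [4] treat general Bayesian decision problems. At finite $n$, Ji, Mishra, Mosonyi, and Wilde [5], [6] give converses for exclusion through Rényi radii of order $\alpha>1$. These approach $D_{\rm C}$ as $\alpha\downarrow1$, at a rate that depends on the distributions. For two hypotheses, the sample complexity is known up to constant factors [7], [8].

Our contributions are the converses (3.a) and (3.c), which need no assumption on alphabet size, likelihood ratios, or moments, and the optimality statements of Theorem 2. The bound (3.b) is a Chernoff and union bound for a greedy estimator.

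## II. Problem Statement

Let $d$ be a distance on the set $\mathcal P(\mathcal X)$ of distributions on $\mathcal X$. As in [1], it is symmetric and nonnegative, and $d(P,P)=0$. The sample complexity $n^\star$ is the least $n$ with

$$\inf_{\hat P}\ \sup_{P\in\mathcal H}P^{\otimes n}\big[d(P,\hat P(\boldsymbol X))>\varepsilon\big]\le\delta.$$

**Definition 1** *(Clusters and Delta Sets)*. A set $\mathcal S\subseteq\mathcal H$ is *coverable* if it has a *center*, that is, some $Q\in\mathcal P(\mathcal X)$ with $d(P,Q)\le\varepsilon$ for all $P\in\mathcal S$. Clusters are maximal coverable sets. Delta sets are minimal non-coverable sets, as in [1, Table I].

We assume that $\mathcal H$ is not coverable, since otherwise no samples are needed. Each delta set has at least two elements, so $C>0$ by Pinsker's inequality. We write $r=k-1$. Lower-case letters $p,q$ denote densities with respect to a measure dominating $\mathcal H$.

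To compare (1) with (3), recall that $D_{\rm B}(\mathcal P)=-\ln\int\prod_{P\in\mathcal P}p^{1/|\mathcal P|}$. If this is finite and $G$ is the normalized geometric mean, then

$$\frac1{|\mathcal P|}\sum_{P\in\mathcal P}D(Q\|P)=D_{\rm B}(\mathcal P)+D(Q\|G).$$

If it is infinite, so is $D_{\rm C}(\mathcal P)$. Hence $D_{\rm B}\le D_{\rm C}\le|\mathcal P|D_{\rm B}$. Moreover, for a delta set $\mathcal D$, no two of the sets $\mathcal D\setminus\{P\}$, $P\in\mathcal D$, lie in the same cluster, so $k\le|\mathfrak C|$. Therefore

$$\beta\le C\le k\beta\le|\mathfrak C|\beta,$$

and the leading term $L/C$ lies between the two leading terms of (1).

## III. From Clusters to Rejection

For a finite set $\mathcal P$ of distributions, define the *overlap*

$$A_n(\mathcal P):=\int\min_{P\in\mathcal P}p^{\otimes n}.$$

This is the sum of the error probabilities of the rule that rejects the least likely member of $\mathcal P$ [3]. The next lemma is a quantitative form of the reduction to rejection in [1].

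**Lemma 1.** For each delta set $\mathcal D$, every estimator fails with probability at least $A_n(\mathcal D)/|\mathcal D|$ under some $P\in\mathcal D$. Conversely, there is an estimator that fails under each $P\in\mathcal H$ with probability at most $\sum_{\mathcal D\in\mathfrak D:\,P\in\mathcal D}A_n(\mathcal D)$.

*Proof.* Let $F_P\subseteq\mathcal X^n$ be the set on which the estimate is farther than $\varepsilon$ from $P$. Since $\mathcal D$ has no center, the sets $F_P$, $P\in\mathcal D$, cover $\mathcal X^n$. Thus $\sum_{P\in\mathcal D}P^{\otimes n}(F_P)\ge A_n(\mathcal D)$.

For the second claim, start with $\mathcal S=\emptyset$ and scan $\mathcal H$ by decreasing likelihood, breaking ties in a fixed order. Add a hypothesis to $\mathcal S$ whenever $\mathcal S$ stays coverable. Output a center of the final set.

If $P$ is not added, then at that moment $\mathcal S\cup\{P\}$ contains a delta set $\mathcal D$. Since $\mathcal S$ is coverable, $P\in\mathcal D$. By the scanning order, $P$ has the least likelihood in $\mathcal D$. For a given $\mathcal D$, this last event has $P^{\otimes n}$-probability at most $A_n(\mathcal D)$. ∎

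## IV. Rejection Hypothesis Testing

In this section $\mathcal P$ is a set of distributions with $2\le|\mathcal P|\le k$. We write $A_n=A_n(\mathcal P)$ and $c=D_{\rm C}(\mathcal P)>0$. The first lemma is known [2], [3], and we include a short proof.

**Lemma 2.** $A_n$ is nonincreasing, $A_n\le e^{-nc}$, and $-\frac1n\ln A_n\to c$.

*Proof.* Monotonicity follows by integrating out the last sample.

If $A_n>0$, let $R$ have density $\min_Pp^{\otimes n}/A_n$. By symmetry, all its one-dimensional marginals equal some $R_1$. Superadditivity of relative entropy against a product measure gives, for every $P\in\mathcal P$,

$$nD(R_1\|P)\le D(R\|P^{\otimes n})\le-\ln A_n.$$

Hence $A_n\le e^{-nc}$.

Finally, let $c<c'<\infty$, and pick $Q$ with $D(Q\|P)<c'$ for all $P\in\mathcal P$. By the law of large numbers, $\min_Pp^{\otimes n}\ge e^{-nc'}q^{\otimes n}$ with $Q^{\otimes n}$-probability tending to one. So $A_n\ge(1-o(1))e^{-nc'}$. ∎

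We shall group samples into blocks of length $b$. The family $\{P^{\otimes b}:P\in\mathcal P\}$ has $m$-sample overlap $A_{mb}$, so by Lemma 2 its Chernoff divergence is $bc$.

The key step uses the following strengthening of Lovász's theorem on Kneser graphs [9].

**Schrijver's theorem** [10]. *Let $n\ge1$ and $N>2n$. Take as vertices the $n$-subsets of the cycle $\mathbb Z_N$ that contain no two consecutive points, and join two of them when they are disjoint. This graph has chromatic number $N-2n+2$.*

**Lemma 3** *(Doubling)*. For all $n\ge1$,

$$A_{2n+r}\le2^r\binom{2n+r}{r}A_n^2.\tag{4}$$

*Proof.* Consider Schrijver's graph with $N=2n+r$. An edge $\{I,J\}$ leaves $r$ points of the cycle uncovered. Removing these points leaves at most $r$ arcs, and $I$ and $J$ alternate along each arc. So the graph has at most $2^r\binom Nr$ edges.

Partition $\mathcal X^n$ into sets $E_P$, $P\in\mathcal P$, such that $P$ has the least likelihood on $E_P$. The numbers $a_P=P^{\otimes n}(E_P)$ sum to $A_n$.

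Given $\boldsymbol x\in\mathcal X^N$, color each vertex $I$ by the $P$ for which the subsample $\boldsymbol x_I$ lies in $E_P$. This uses at most $r+1$ colors, whereas the chromatic number is $r+2$. Hence some edge is monochromatic. In other words, the events

$$G_{\{I,J\},P}=\{\boldsymbol x:\boldsymbol x_I\in E_P,\ \boldsymbol x_J\in E_P\},$$

indexed by edges and hypotheses, cover $\mathcal X^N$. Since $I$ and $J$ are disjoint, $P^{\otimes N}(G_{\{I,J\},P})=a_P^2$. Therefore

$$A_N\le\sum_{\{I,J\}}\sum_Pa_P^2\le2^r\binom NrA_n^2.\qquad∎$$

**Theorem 3** *(Reverse Chernoff Inequality)*. If $c<\infty$, then for all $n\ge1$,

$$nc\le-\ln A_n\le(n+r)c+r\ln\Big(1+\frac{nc}{k}\Big)+\frac92k.\tag{5}$$

*Proof.* Lemma 2 gives the left inequality and shows that every $A_n$ is positive.

Fix $m\ge1$, and put $n_j=2^j(m+r)-r$ and $\ell_j=-\ln A_{n_j}$. Then $n_0=m$ and $n_{j+1}=2n_j+r$. By (4) and $\binom Nr\le(eN/r)^r$,

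$$\frac{\ell_j}{2^j}\le\frac{\ell_{j+1}}{2^{j+1}}+\frac r{2^{j+1}}\Big(\ln\frac{e(m+r)}r+(j+2)\ln2\Big).$$

Sum over $j\ge0$. By Lemma 2, $\ell_j/2^j\to(m+r)c$. Since $\sum_{j\ge0}(j+2)2^{-j-1}=3$, we obtain

$$-\ln A_m\le(m+r)c+r\ln\frac{8e(m+r)}r.\tag{6}$$

Now apply (6) to $m=\lceil n/b\rceil$ blocks of length $b=\lceil1/c\rceil$:

$$-\ln A_n\le-\ln A_{mb}\le(m+r)bc+r\ln\frac{8e(m+r)}r.$$

Since $mb\le n+b-1$ and $(b-1)c<1$,

$$(m+r)bc\le(n+r)c+k(b-1)c\le(n+r)c+k.$$

Since $m+r\le nc+k$ and $r\ln(k/r)\le1$, the logarithmic term is at most $r\ln(1+nc/k)+r\ln(8e)+1$. Finally, $k+r\ln(8e)+1\le\frac92k$. ∎

When $nc$ is much smaller than $k$, the last term of (5) dominates, and a different argument does better. Its potential function is the diagonal case of the barrier of Batson, Spielman, and Srivastava [11].

**Lemma 4.** If $c<\infty$, then for all integers $m,n\ge1$,

$$-\ln A_n\le2m+8(m+k)\lceil n/m\rceil c.\tag{7}$$

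*Proof.* It suffices to treat $n=m$. The general case then follows from monotonicity and blocks of length $\lceil n/m\rceil$.

Fix $c'>c$ and $Q$ with $D(Q\|P)\le c'$ for all $P\in\mathcal P$. Let $X_1,X_2,\dots$ be IID according to $Q$, and set

$$Y_P=\ln(q/p),\qquad U_P=Y_P+e^{-Y_P}-1.$$

Then $U_P\ge0$ and $Y_P\le U_P+1$. Also $\mathbb E_QU_P\le c'$, because $\mathbb E_Qe^{-Y_P}\le1$. Define

$$w_P(t)=8(k+t)c'-\sum_{s\le t}U_P(X_s).$$

Call time $t$ *good* if all $w_P(t)$ are positive and $\sum_P1/w_P(t)\le1/(8c')$. Time $0$ is good.

Condition on $X_1,\dots,X_t$ for which time $t$ is good. Abbreviate $w_P=w_P(t)$, $v_P=w_P+8c'$, and $u_P=U_P(X_{t+1})$. By Markov's inequality and a union bound, each of the two conditions

$$u_P\le\frac{w_P}2\ \text{ for all }P,\qquad\qquad\sum_P\frac{u_P}{w_Pv_P}\le\sum_P\frac{4c'}{w_Pv_P}$$

fails with probability at most $1/4$. When both hold, $w_P(t+1)=v_P-u_P\in[v_P/2,v_P]$, and

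$$\sum_P\Big(\frac1{v_P-u_P}-\frac1{w_P}\Big)=\sum_P\frac{u_P-8c'}{w_P(v_P-u_P)}\le\sum_P\frac{2u_P-8c'}{w_Pv_P}\le0.$$

So time $t+1$ is good with conditional probability at least $1/2$.

Consequently, time $m$ is good with probability at least $2^{-m}$. On that event, $\sum_{s\le m}Y_P(X_s)\le m+8(m+k)c'$ for all $P$. Hence

$$A_m\ge\mathbb E_Q\exp\Big(-\max_P\sum_{s\le m}Y_P(X_s)\Big)\ge2^{-m}e^{-m-8(m+k)c'}.$$

Let $c'\downarrow c$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, some estimator fails with probability at most $\Delta e^{-nC}$. This gives (3.b).

For the lower bounds, let $n=n^\star$, and let $\mathcal D$ attain $C$. Lemma 1 gives $\Lambda=L-\ln k\le-\ln A_n(\mathcal D)$.

If $nC\ge L$, then (3.a) is immediate. Otherwise, (5) and $\ln k\le k/2$ give

$$L\le(n+r)C+r\ln(1+L/k)+5k,$$

which is (3.a).

For (3.c), take $m=\lfloor\Lambda/4\rfloor\in[\Lambda/8,\Lambda/4]$ in (7). Then $\Lambda/2\le8(m+k)\lceil n/m\rceil C$, so

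$$n\ge m\lceil n/m\rceil-m\ge\frac{m\Lambda}{16(m+k)C}-m\ge\frac{\Lambda^2}{16(\Lambda+8k)C}-\frac\Lambda4.\qquad∎$$

The proofs of (3.a) and (3.c) use only $|\mathcal D|\le k$. Both therefore hold with $k$ replaced by any larger integer.

**Remark 1.** For small $L$, the lower bound in (1) can exceed ours. It remains valid with $k$ in place of $|\mathfrak C|$. Indeed, for $j=|\mathcal D|$, the AM–GM inequality gives

$$\prod_{P\in\mathcal D}p^{\otimes n}\le\min_{P\in\mathcal D}p^{\otimes n}\cdot\Big(\frac1{j-1}\sum_{P\in\mathcal D}p^{\otimes n}\Big)^{j-1}.$$

Hölder's inequality then gives $e^{-njD_{\rm B}(\mathcal D)}\le eA_n(\mathcal D)$, and Lemma 1 yields $n^\star\ge(L-\ln k-1)/(k\beta)$.

## V. Extremal Instances

Let $\mathfrak F$ be a family of subsets of $\mathcal H$ that contains all singletons and is closed under taking subsets. Then $\mathfrak F$ is the family of coverable sets for some metric. To see this, choose distinct distributions $Q_{\mathcal S}\notin\mathcal H$ for $\mathcal S\in\mathfrak F$. Put $P$ and $Q_{\mathcal S}$ at distance $1$ when $P\in\mathcal S$, put all other distinct pairs at distance $2$, and take $\varepsilon=1$.

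In parts 1, 3, and 4 below, $|\mathcal H|=k$ and exactly the proper subsets are coverable. Then $C=D_{\rm C}(\mathcal H)$, and the task is to reject one false hypothesis.

*Proof of Theorem 2, part 1.* Let $H_{\rm b}$ be the binary entropy function in nats. Put

$$n=\lceil L/\ln2\rceil,\qquad u=r/n<\tfrac12,\qquad h=H_{\rm b}(u),\qquad\theta=1-h/\ln2\in(0,1).$$

On $\{0,1,\dots,r\}$, let $Q(j)=\theta/n$ and $P_0(j)=1/(2r)$ for $j\ge1$, with the remaining mass at $0$. For $1\le i\le r$, obtain $P_i$ from $Q$ by multiplying the mass at $i$ by $2^{-n}$ and moving the surplus to $0$.

Given $n$ samples, reject $P_j$ if $j$ is the first nonzero symbol, and reject $P_0$ if there is none. Under every hypothesis this fails with probability at most $2^{-n}\le\delta$. So $n^\star\le n$.

For $i\ge1$ we have $D(Q\|P_i)\le\theta\ln2=\ln2-h$. By concavity of $H_{\rm b}$,

$$D(Q\|P_0)=\ln2-H_{\rm b}(\theta u)\le\ln2-\theta h.$$

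Thus $C\le\ln2-\theta h=\ln2-h+h^2/\ln2$, and in particular $C\le1$. Using $u\ln(1/u)\le h\le u\ln(e/u)\le2\sqrt u$, we get

$$n^\star C\le L+1-r\ln(n/r)+6r.$$

The claim follows from $n/r\ge L/k\ge\frac12(1+L/k)$. ∎

*Proof of part 2.* For $1\le i\le M$, let $P_i$ be uniform on $\{1,\dots,M\}\setminus\{i\}$. Let the coverable sets be those of size at most $r$. The delta sets are then the $k$-subsets. Each has overlap $\big(\frac{M-k}{M-1}\big)^n$ and Bhattacharyya distance $\ln\frac{M-1}{M-k}$. Hence

$$C=\beta=\ln\frac{M-1}{M-k}\le\ln2,\qquad\Delta=\binom{M-1}r.$$

Draw the true index uniformly at random, and let $V$ count the other symbols missing from the sample. The posterior is uniform on the $V+1$ missing symbols, and an estimate serves at most $r$ of them. So every estimator has average error probability at least $\Pr[V\ge r]/k$.

Fix the true index. A given set $S$ of $r$ other symbols is missing with probability $e^{-nC}$, and exactly $\binom Vr$ such sets are missing. Symmetry, the bound $\binom Vr\le2^V$, and Jensen's inequality give

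$$\Pr[V\ge r]=\Delta e^{-nC}\,\mathbb E\Big[\tbinom Vr^{-1}\,\Big|\,S\text{ missing}\Big]\ge\Delta e^{-nC}\,2^{-\mathbb E[V\mid S\text{ missing}]}.$$

Let $n\ge n_0:=\lceil(\ln\Delta)/C\rceil$. Since $C\le r/(M-k)$ and $\Delta\ge((M-1)/r)^r$,

$$\mathbb E[V\mid S\text{ missing}]=r+(M-k)\Big(1-\frac1{M-k}\Big)^n\le r+(M-k)e^{-nC/r}\le2r.$$

So for $n\ge n_0$ the minimax error is at least $\Delta e^{-nC}/(k4^r)$. At $n=n_0$ this is at least $1/(2k4^r)>e^{-2k}\ge\delta$. The minimax error is nonincreasing in $n$, so $n^\star>n_0$. Applying the bound at $n^\star$ gives $\delta\ge\Delta e^{-n^\star C-2k}$. ∎

*Proof of part 3.* Fix an integer $t\ge1$. Let $n=k(t-1)+1$ and $\eta=(2^{-n}\delta)^{1/t}$, with $\delta$ so small that $\eta<1/k$. On $\{1,\dots,k\}$, put $P_i(i)=\eta$ and $P_i(j)=(1-\eta)/r$ for $j\ne i$.

Among $n$ samples, some symbol $j$ occurs at least $t$ times. Rejecting $P_j$ fails with probability at most $\binom nt\eta^t\le\delta$, so $n^\star\le n$.

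Taking $Q$ uniform in (2) gives

$$C\le\frac1k\ln\frac1\eta=\frac{L+n\ln2}{kt}.$$

As $\delta\to0$, the right side of (3.a) is therefore at least $kt-r-o(1)=n-o(1)$. ∎

*Proof of part 4.* Let $\gamma\in(0,\frac12]$. On $\{0,1,\dots,k\}$, let $Q(j)=\gamma/k$ for $j\ge1$ and $Q(0)=1-\gamma$. For $1\le i\le k$, obtain $P_i$ from $Q$ by multiplying the mass at $i$ by $\delta/2$ and moving the surplus to $0$. Then $C\le\frac\gamma k\ln(2/\delta)$, which tends to zero with $\gamma$.

Take $n=\lceil\frac2\gamma\ln(2/\delta)\rceil\le\frac3\gamma\ln(2/\delta)$ samples. Reject the hypothesis indexed by the first nonzero symbol, or $P_1$ if there is none. Under $P_i$, no nonzero symbol occurs with probability at most $e^{-n\gamma/2}\le\delta/2$. The first nonzero symbol equals $i$ with probability at most $\delta/2$. Hence $n^\star\le n$, and the claim follows. ∎

**Remark 2.** The instance of part 2 also arises from the Euclidean distance. The smallest ball containing $j$ of the $P_i$ is centered at their average and has radius $\sqrt{1-1/j}/(M-1)$. So a suitable $\varepsilon$ makes exactly the sets of size at most $r$ coverable.

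Now take $M=4r$ and $\delta=1/4$. For $n<M$, at least $M-n$ symbols are missing, so the average success probability is at most $r/(M-n)$. Hence $n^\star\ge2M/3$. Since $\beta\ge\ln(4/3)$, the upper bound in (1) would give $n^\star=O(\ln M)$.

## VI. Composite Testing and Infinite Classes

Suppose that $\mathcal H$ consists of two disjoint clusters $\mathcal C_1$ and $\mathcal C_2$. Then $k=2$, and $C$ is the least Chernoff information between a member of $\mathcal C_1$ and a member of $\mathcal C_2$. Theorem 1 sharpens the proportionality in [1, Eq. (14)] to

$$\frac{L-\ln(1+L/2)-10}{C}-1\le n^\star\le\left\lceil\frac{L+\ln\max\{|\mathcal C_1|,|\mathcal C_2|\}}{C}\right\rceil.$$

Because (3.a) involves neither $|\mathcal H|$ nor $|\mathfrak C|$, it also applies to infinite classes.

**Corollary 1.** Let $2\le|\mathcal X|=a<\infty$, and let $\mathcal H\subseteq\mathcal P(\mathcal X)$ be arbitrary. Suppose that each set $\{Q:d(P,Q)\le\varepsilon\}$ is closed and convex, as it is for the total variation distance, the Hellinger distance, and every norm. If $C:=\inf_{\mathcal D\in\mathfrak D}D_{\rm C}(\mathcal D)$ is positive and finite, then

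$$\Big|n^\star-\frac LC\Big|\le\frac{(a-1)\ln(1+L/a)+5a}{C}+a-1.$$

*Proof.* By Helly's theorem for compact convex sets in dimension $a-1$, every non-coverable set contains a delta set of size at most $a$. In particular, all delta sets have size at most $a$. For the lower bound, apply (3.a) with $k=a$ to the subclass $\mathcal D$, and let $D_{\rm C}(\mathcal D)$ approach $C$.

For the upper bound, let $T$ be the empirical distribution, and put $r=a-1$. By (2), the set $\{P\in\mathcal H:D(T\|P)<C\}$ contains no delta set. It is therefore coverable, and we output a center. Agrawal's inequality [12, Theorem I.2] states that for $nC>r$,

$$P^{\otimes n}\big[D(T\|P)\ge C\big]\le e^{-nC}(enC/r)^r.$$

The right side is decreasing in $nC$ on this range. Let $z=L+r\ln(1+L/r)+3r$. Since $z/r\le3(1+L/r)$, we have $e^{-z}(ez/r)^r\le\delta$. Hence $n^\star\le\lceil z/C\rceil$. Finally, $r\ln(a/r)\le1$ gives $z\le L+r\ln(1+L/a)+3a$. ∎
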